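# Index Policies Can Be Optimal in Every Structured Stochastic Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structured bandit, the observations of one arm carry information about the others. It has therefore been asserted that an index policy, which scores each arm from that arm's own observations and plays the best score, cannot have minimal regret. We show that it can, for every structure with Gaussian or Bernoulli observations. From any uniformly good algorithm we build a deterministic index that depends only on the arm's empirical mean, its number of plays and the time. Its asymptotic regret is no larger at any parameter with a unique optimal arm. In particular, index policies attain the Graves–Lai bound whenever any algorithm does. When the horizon is known and the rewards are the means of the observations, we obtain the same result with indices that ignore the time but are resampled independently in each round. Finally, we show that indices using neither the time nor resampling can be suboptimal by an arbitrarily large factor.

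## 1 Introduction

For bandits with unrelated arms, the regret lower bound of Lai and Robbins [15] is attained by index policies such as KL-UCB [7] and Thompson sampling [12]. For bandits with structure, the corresponding lower bound is due to Graves and Lai [11]. The general algorithms known to attain it pool the observations of all arms and solve an optimization problem. Combes, Magureanu and Proutiere [4], who propose one such algorithm (OSSB), state without proof that no index policy can be optimal under structure. The reason is plausible: how often an arm should be played depends on the means of the other arms, and its index never sees their observations. This paper determines when that reasoning is correct.

We use the model of [4]. The arms are $\mathcal X=\{1,\dots,K\}$, with $K\ge2$. Successive plays of arm $x$ reveal i.i.d. observations $Y_{x,1},Y_{x,2},\dots$ with mean $\theta(x)\in J$, independently across arms. The observations are either Gaussian with unit variance ($J=\mathbb R$) or Bernoulli ($J=[0,1]$). We write $d(a,b)$ for the Kullback–Leibler divergence between the laws with means $a$ and $b$.

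A *structure* consists of a known set $\Theta\subset J^K$ containing $\theta$ and a known reward function $\mu(x,\theta)$. Both are arbitrary. Let $\Delta(x,\theta)=\max_y\mu(y,\theta)-\mu(x,\theta)$, and let $\mathcal X^\star(\theta)$ be the set of optimal arms. The *count* $N(x,t)$ is the number of plays of $x$ in the first $t$ rounds. The average of the first $n$ observations of $x$ is $\bar Y_{x,n}$, with $\bar Y_{x,0}=0$, and $m(x,t)=\bar Y_{x,N(x,t)}$.

An algorithm $\pi$ may be randomized and, unless stated otherwise, may depend on the horizon $T$. Its regret and its regret constant are
$$
R^\pi(T,\theta)=\sum_x\Delta(x,\theta)\,\mathbb E_\theta[N(x,T)],\qquad r^\pi(\theta)=\limsup_{T\to\infty}\frac{R^\pi(T,\theta)}{\ln T}.
$$
It is *uniformly good* if $R^\pi(T,\theta)=o(T^a)$ for all $a>0$ and $\theta\in\Theta$. Our contributions are the following.

- For every structure and every uniformly good $\pi$, we construct an index policy with the same inputs as KL-UCB. It does not know $T$, and its regret constant is at most $r^\pi(\theta)$ at every $\theta$ with a unique optimal arm (Theorem 2).
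- When $\mu(x,\theta)=\theta(x)$ and $T$ is known, we obtain the same guarantee without access to the time. As in Thompson sampling, each arm draws its index independently from a law determined by its own observations (Theorem 3).
- For indices that change only when their arm is played, we prove a lower bound stronger than that of Graves and Lai. It rules out optimality in a linear bandit with three arms (Theorem 1).

The assertion of [4] is thus true for indices of Gittins type, and false for any definition of an index broad enough to include KL-UCB.

The main technical point is that arms can exchange information through the competition between their indices, at a cost of $o(\ln T)$ plays. If the time is available, we use the identity $t=\sum_xN(x,t)$. Each arm stops only at counts that encode its empirical mean, and these counts can be recovered from their sum. If the time is not available, arms signal by delaying one another at random. The difficulty is then to make a signal fail with probability below $1/T$ although it lasts only $o(\ln T)$ rounds. Our results concern the leading term of the regret. The lower-order terms are large, and the constructions are not meant for practical use.

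Section 2 reviews related work and Section 3 defines three kinds of index. Section 4 gives the lower bound. Sections 5 and 6 present the two algorithms, and Section 7 outlines their analysis. Complete proofs are in the appendices.

## 2 Related work

The asymptotic theory of general structures goes back to [1, 11]. OSSB [4] tracks an estimate of the optimal exploration rates. Later algorithms use saddle-point iterations [5], convex duality [19], likelihood ratio tests [6] or estimation of the allocation [20]. Linear bandits are treated in [13, 16]. All these algorithms use the observations of several arms to decide whether a given arm should be explored. We borrow the three phases of OSSB in Section 5, and the test-then-commit scheme of [6, 16] in Appendix F.

Lattimore and Szepesvári [16] show that optimism with standard confidence sets, and standard Thompson sampling, are suboptimal in linear bandits. Their argument concerns those two designs and does not cover arbitrary indices. For restless Markov bandits, a different model, index policies are suboptimal in general [18].

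The closest work is that of Gore and Kalyanakrishnan [10]. For unstructured bandits, they show that optimal regret is impossible if an index depends only on its arm's history and is recomputed only when that arm is played. They note that optimal index policies escape this by using global information or by resampling in every round. Their obstruction disappears when the horizon is known [14], whereas that of Theorem 1 is caused by structure and remains. Theorems 2 and 3 show that the two escape routes suffice to exploit arbitrary structures. We know of no earlier result of this kind.

Some of our tools have precedents. Boursier and Perchet [3] let players with memory communicate through collisions in multiplayer bandits. An index has less to work with, since it does not even record when its arm was played. Interleaving binary digits to obtain unique sums is classical [17]. The proof of Theorem 1 combines the running minimum of an index, as in Weber's analysis of the Gittins index [21], with a cut-and-paste argument of the type used in communication complexity.

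## 3 Examples

An index policy plays, in each round, the arm with the largest index. Ties go to the smallest label. The function defining an index may depend on the arm's label and on the known structure. The usual indices fall into three classes.

**Frozen indices.** The index of $x$ is a function of its own observations so far, of a private random seed drawn once, and possibly of $T$. It changes only when $x$ is played. Examples are the Gittins index [9], the finite-horizon index of Lai [14], and MOSS [2].

**Clocked indices.** The index of $x$ in round $t+1$ is $b_x(m(x,t),N(x,t),t)$, for a deterministic function $b_x$ that does not depend on $T$. KL-UCB is an example.

**Resampled indices.** In each round the index of $x$ is drawn afresh, independently of the other arms. Its law depends only on the observations of $x$ so far, and possibly on $T$. Thompson sampling with a product prior is an example. The arms share no randomness and do not know the current round.

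The structures covered include those listed in [4] with scalar observations. For linear, Lipschitz and unimodal bandits, $\mu(x,\theta)=\theta(x)$ and $\Theta$ is a subspace, a set of Lipschitz vectors or a set of unimodal vectors. For dueling bandits, $\mu(x,\theta)$ depends on other coordinates of $\theta$, so an index cannot even estimate the reward of its own arm. Theorem 2 applies in that case too.

## 4 Regret Lower Bound

Let $\mathrm{Alt}(z)=\{\lambda\in\Theta:z\notin\mathcal X^\star(\lambda)\}$. For $\theta$ with unique optimal arm $z$, put $\Lambda(\theta)=\{\lambda\in \mathrm{Alt}(z):\lambda(z)=\theta(z)\}$ and
$$
C(\theta)=\inf\Big\{\sum_x\eta(x)\Delta(x,\theta)\ :\ \eta\ge0,\ \ \sum_x\eta(x)\,d(\theta(x),\lambda(x))\ge1\ \ \forall\lambda\in\Lambda(\theta)\Big\}.\tag{1}
$$
The Graves–Lai bound [4, 11] states that $\liminf_T R^\pi(T,\theta)/\ln T\ge C(\theta)$ for every uniformly good $\pi$. Frozen indices must satisfy more constraints than those in (1).

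**Theorem 1.** *Consider a uniformly good frozen index policy, an arm $z$, and $\lambda\in\mathrm{Alt}(z)$. For each $x\ne z$, let $\theta^x\in\Theta$ have $z$ as its unique optimal arm, with $\theta^x(z)=\lambda(z)$ and $d(\theta^x(x),\lambda(x))<\infty$. Then*
$$
\liminf_{T\to\infty}\frac1{\ln T}\sum_{x\ne z}\mathbb E_{\theta^x}[N(x,T)]\;d(\theta^x(x),\lambda(x))\ge1 .
$$

If all the $\theta^x$ are equal, this is a constraint of (1). The theorem lets each arm's exploration rate be measured under a different parameter. Here are two consequences, with Gaussian observations and $\mu(x,\theta)=\theta(x)$.

**Linear bandits.** Take the arms $(1,0)$, $(0,1)$, $(0,-1)$, so that $\Theta=\{(a,b,-b):a,b\in\mathbb R\}$. Let $\theta^\pm=(1,\pm\frac12,\mp\frac12)$. At $\theta^+$, problem (1) minimizes $\frac12\eta(2)+\frac32\eta(3)$ subject to $\eta(2)+\eta(3)\ge8$. A uniformly good algorithm attaining $C(\theta^+)=4$ therefore plays arm 3 only $o(\ln T)$ times in expectation. The same holds for arm 2 at $\theta^-$. Theorem 1, with $\theta^2=\theta^-$, $\theta^3=\theta^+$ and $\lambda=(1,2,-2)$, shows that no uniformly good frozen index policy is optimal at both parameters.

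**An unbounded loss.** For $D>1$, let $\Theta$ consist of $\theta^2=(0,-1,-D)$, $\theta^3=(0,-D,-1)$ and $\lambda=(0,1,-1)$. Exploring arm 3 gives $C(\theta^2)\le 2D/(D-1)^2$. By Theorem 1, every uniformly good frozen index policy has regret at least $(\frac12-o(1))\ln T$ at $\theta^2$. The ratio tends to infinity with $D$.

## 5 The CISB Algorithm

This section presents CISB (Calendar Index for Structured Bandits). Its index is
$$
b_x(m,n,t)=2\cdot\mathbf 1\{(m,n)\notin\mathcal S_x\}+\mathbf 1\{f(t)=x\}.\tag{2}
$$
The *stopping sets* $\mathcal S_x$ depend only on $K$. The structure enters only through the *calendar* $f(0),f(1),\dots$, a sequence of arms fixed before any observation is made.

**Plans.** For $j\ge1$, let $\mathcal I_j$ consist of the $2j^2+1$ intervals $[\frac{i-1}j,\frac{i+1}j]$ with $i\in\mathbb Z$ and $|i|\le j^2$. A *$j$-box* is a product $Q=Q_1\times\dots\times Q_K$ of intervals of $\mathcal I_j$ whose centre lies in $J^K$.

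Fix nondecreasing integers $j_k\to\infty$ with $1\le j_k\le\lceil\ln(k+1)\rceil$. The integer $k$ will stand for the logarithm of the time. A *plan* assigns to each $k\ge 1$ and each $j_k$-box $Q$ an arm $z_k(Q)$ and sample sizes $n_k(Q,x)>0$. It recommends $z_k(Q)$ once every arm $x$ has at least $n_k(Q,x)$ observations with average in $Q_x$.

Given $\theta$, call a $j_k$-box *accurate* if its centre is within $2/j_k$ of $\theta$ in the supremum norm. Let $\bar n_k(x)$ be the largest $n_i(Q,x)$ over $i\le k$ and accurate $j_i$-boxes $Q$, or $0$ if there is none. A wrong recommendation at stage $k$ is possible only on the event
$$
W_k=\bigcup_{Q:\,z_k(Q)\notin\mathcal X^\star(\theta)}\ \bigcap_x\ \big\{\exists n\ge n_k(Q,x):\ \bar Y_{x,n}\in Q_x\big\}.
$$

**Lemma 1.** *For every uniformly good $\pi$ and every sequence $(j_k)$ as above, there is a plan with $\max_{Q,x}n_k(Q,x)=O(k\ln k)$ such that, for every $\theta\in\Theta$:*

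*(a) $\mathbb P_\theta(W_k)\le e^{-k+o(k)}$, and $\sum_ke^k\,\mathbb P_\theta(W_k)<\infty$ if $r^\pi(\theta)<\infty$;*

*(b) $\limsup_k\frac1k\sum_x\Delta(x,\theta)\bar n_k(x)\le|\mathcal X^\star(\theta)|\,r^\pi(\theta)$;*

*(c) for large $k$, $z_k(Q)\in\mathcal X^\star(\theta)$ for every accurate $Q$.*

**Stopping sets.** An integer $s\ge1$ with binary digits $s^{(1)},\dots,s^{(\ell)}$ has the codeword
$$
w(s)=s^{(1)}\,0\,s^{(2)}\,0\cdots s^{(\ell)}\,1 .
$$
Its end is marked by the first 1 in an even position. The *checkpoint* $g_x(s)$ is the least integer $g\ge s^{2K+1}$ such that
$$
g\equiv\sum_{i=1}^{2\ell}w_i(s)\,2^{K(i-1)+x-1}\pmod{2^{2K\ell}}.
$$
Since $2^\ell\le2s$, we have $s^{2K+1}\le g_x(s)<s^{2K+1}+(2s)^{2K}$.

**Lemma 2.** *The sum $\sum_xg_x(s_x)$ determines $(s_1,\dots,s_K)$.*

List the intervals of $\mathcal I_1$, then those of $\mathcal I_2$, and so on, as $I(1),I(2),\dots$. Define
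$$
\mathcal S_x=\{(m,g_x(s)):\ s\ge1,\ m\in I(s)\}.
$$
Arm $x$ *rests* at time $t$ if $(m(x,t),N(x,t))\in\mathcal S_x$. When all arms rest, the number $t$ alone reveals every count and an interval containing every empirical mean. The calendar can thus be filled in beforehand with the decision that a centralized algorithm would take.

> **Algorithm 1: the calendar entry $f(t)$.** Use the plan of Lemma 1 with $j_k=\lceil\ln(k+1)\rceil$.
>
> 1. If $t$ is not of the form $\sum_xg_x(s_x)$, return arm 1. Otherwise set $N_x=g_x(s_x)$ and $k=\lceil\ln(t+2)\rceil$.
> 2. *Estimation.* If $\min_xN_x<\sqrt k$, or if no $j_k$-box contains $\prod_xI(s_x)$, return $\arg\min_xN_x$. Otherwise let $Q$ be the first such box in a fixed order.
> 3. *Exploration.* If $N_x<n_k(Q,x)$ for some $x$, return the first such $x$.
> 4. *Exploitation.* Return $z_k(Q)$.

**Theorem 2.** *For every structure and every uniformly good algorithm $\pi$, the clocked index policy (2) is uniformly good and satisfies*
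$$
r^{\rm CISB}(\theta)\le|\mathcal X^\star(\theta)|\;r^\pi(\theta)\qquad\text{for all }\theta\in\Theta.
$$
*In particular, $r^{\rm CISB}(\theta)\le r^\pi(\theta)$ whenever the optimal arm is unique.*

## 6 The RISB Algorithm

We now remove the clock and present RISB (Resampled Index for Structured Bandits). Assume that $\mu(x,\theta)=\theta(x)$ and that $T$ is known. Put $k=\lceil\ln T\rceil$ and $j=j_k$, and write $z(h)$ and $n(h,x)$ for the plan at stage $k$ and box $h$. We define RISB for large $T$. Its behaviour for the other horizons is irrelevant.

**Addresses.** A *type* is an interval of $\mathcal I_j$ with centre in $J$. Types are ordered by their centres. An *address* is a triple $(x,y,b)$ of two arms and a type, and it is *diagonal* if $x=y$. Number the addresses $1,\dots,A$ so that the diagonal ones come last and, among these, a higher type has a lower number.

**Instructions.** Each arm follows a script and advances through it only when played. The current instruction of arm $x$ determines the law of its index.

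| Instruction | Duration | Index |
|---|---|---|
| rush to $n$ | until the count is at least $n$ | $A+1$ |
| call($i$) | $B_i$ plays | $i-\frac12$ |
| wait($i$) | $B_i$ plays | $i$ with probability $1-\delta_i$, otherwise $-K-2-i$ |
| hold | one play | $0$ |
| pause | one play | $-x$ |
| gate | one play | $-K-1-\big(1+\exp \bar Y_{x,k^3}\big)^{-1}$ |

The constants $B_i$ and $\delta_i$ will be such that an arm in wait($i$) is released when another arm executes call($i$).

Two sequences of calls are used. Arm labels are read cyclically.

- The *announcement* of an arm $x$ of type $Q_x$ calls $(u,x,Q_x)$ for each $u\neq x$.
- A *tick* for $u$ calls $(u,u,b)$ for all types $b$, then $(u,u+1,b)$ for all $b$, and so on up to $(u,u-1,b)$.

**Scripts.** Let $M$ be the number of $j$-boxes and $V=2M(M+1)$. For each $x$, rank the boxes $h$ by increasing $n(h,x)$, and let $\rho_x(h)\in\{1,\dots,M\}$ be the rank of $h$. Put $\kappa_x(h)=\rho_x(h)$ if $z(h)\ne x$, and $\kappa_x(h)=M+1$ if $z(h)=x$.

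> **Algorithm 2: the script of arm $x$.**
>
> 1. *Estimation.* Rush to $\lceil\sqrt k\rceil$. The type $Q_x$ of the arm is the type whose centre is nearest to its empirical mean. From now on, a *check* tests whether the current empirical mean lies in $Q_x$.
> 2. *Listening.* Execute $V+M+1$ *cells*. A cell consists of one or more waits, then a hold, then the announcement of $x$.
>    - A *plain cell* has one wait, with address $(x,x,Q_x)$.
>    - An *$h$-cell* has the waits $(x,y,h_y)$ for $y=x+1,\dots,x-1$, in this order.
>    - The list begins, for each box $h$ with $h_x=Q_x$, with $\kappa_x(h)$ copies of the pair (plain cell, $h$-cell). This takes at most $V$ cells. The remaining cells are plain.
>    - For each box $h$, cell number $V+\rho_x(h)$ ends with a rush to $n(h,x)$ and a check. If the check fails, skip the remaining cells.
> 3. *Conducting.* Rush to $k^3$, check, and pause. Then execute $V$ cycles if this check succeeded, and $2V$ cycles if it failed. In a cycle, for $y=1,\dots,K$: perform a tick for $y$ if $y\ne x$, or the announcement of $x$ if $y=x$, and then pause.
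> 4. *Exploitation.* Execute the gate, then rush forever.

The current instruction is a function of the arm's own observations and of $T$. RISB is therefore a resampled index policy.

**Constants.** Let $L$ bound the total number of instructions other than rushes in the $K$ scripts, whatever the observations and the plan. It can be chosen to depend only on $K$ and $j$. For $i=A,A-1,\dots,1$, define
$$
\beta_A=\frac1{jL},\qquad\delta_i=\tfrac14e^{-2/\beta_i},\qquad\beta_{i-1}=\frac{\delta_i\beta_i}{4L},
$$
and let $B_i=\lceil\beta_ik\rceil$ for $0\le i\le A$. Since $\beta_0$ depends only on $K$ and $j$, we can let $j_k\to\infty$ so slowly that $\beta_0\ge k^{-1/2}$ for all large $k$. We apply Lemma 1 with this sequence.

**Theorem 3.** *Suppose that $\mu(x,\theta)=\theta(x)$. For every $\Theta$ and every uniformly good algorithm $\pi$, the policy RISB is uniformly good, and $r^{\rm RISB}(\theta)\le r^\pi(\theta)$ at every $\theta\in\Theta$ with a unique optimal arm.*

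To compare directly with (1), call $\theta$ *regular* if it has a unique optimal arm $z$ and every point $\lambda$ of the closure of $\mathrm{Alt}(z)$ with $\lambda(z)=\theta(z)$ lies in the closure of $\Lambda(\theta)$. The second condition holds whenever $\mathrm{Alt}(z)$ is closed, for instance when $\Theta$ is finite. It also holds for Gaussian linear bandits, because there $\lambda+s(\lambda-\theta)\in\Lambda(\theta)$ for all $s>0$.

**Corollary 1.** *Let $\Theta$ be arbitrary and let each $\mu(x,\cdot)$ be continuous on $\Theta$. There is a uniformly good clocked index policy with $R(T,\theta)/\ln T\to C(\theta)$ at every regular $\theta$. If $\mu(x,\theta)=\theta(x)$, there is also a resampled index policy with these properties.*

## 7 Finite Time Analysis

The analysis has three steps.

(i) To prove Lemma 1, we let the plan imitate what $\pi$ would do at very short horizons if the parameter were the centre of the box. Since $\pi$ is uniformly good, its expected counts at horizon $H$ carry about $\ln H$ units of information against each parameter for which its favourite arm is suboptimal. Rescaling gives $k$ units. Because the horizons are short, these counts are nearly constant on a box. No continuity of problem (1) is needed.

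(ii) Under CISB, an arm designated by the calendar is played until it rests again. This multiplies its count by $1+o(1)$. For each $\varepsilon>0$ and $\theta$ we obtain a constant $c(\varepsilon,\theta)$ such that, for all $T$ and with $k=\lceil\ln(T+2)\rceil$,
$$
R^{\rm CISB}(T,\theta)\le(1+\varepsilon)\sum_x\Delta(x,\theta)\Big(\bar n_k(x)+\sqrt k+\sum_{i\le k}e^i\,\mathbb P_\theta(W_i)\Big)+c(\varepsilon,\theta).\tag{3}
$$

(iii) Under RISB, let $Q$ be the box formed by the types of the arms. Typically the best arm finishes listening first and sends $V$ ticks to each other arm. Each tick moves that arm through one cell and makes it announce its type. The announcements release the $Q$-cells at no cost in ticks. Arm $x$ therefore completes exactly $V+\rho_x(Q)$ cells, and so collects the $n(Q,x)$ samples required by the plan. If a check fails or the wrong arm conducts, all arms are driven to $k^3$ samples and the gates select the best empirical mean.

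## 8 Conclusion

To first order, restricting attention to index policies costs nothing in structured bandits, provided the index may read the time. With a known horizon and ordinary rewards, resampling can replace the time. Without either, the loss is unbounded. We have not determined whether resampled indices remain optimal without knowledge of $T$ or for general reward functions, nor whether the factor $|\mathcal X^\star(\theta)|$ in Theorem 2 can be removed. Our indices are irregular functions of the count, and it would be useful to know which structures admit an optimal index that is monotone.

# Appendices

## A Concentration and change of measure

We use three standard facts, with the convention $0\cdot\infty=0$. An algorithm is defined on all observation sequences, so it can be run under any $a\in J^K$, whether or not $a\in\Theta$.

**Change of measure** [8]. Consider an adaptive, possibly randomized, experiment of fixed length that draws $N_x$ observations from arm $x$. For any event $F$ determined by the experiment and any $a,\lambda\in J^K$,
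$$
\sum_x\mathbb E_a[N_x]\,d(a(x),\lambda(x))\ge\mathbb P_a(F)\ln\frac1{\mathbb P_\lambda(F)}-\ln2.\tag{4}
$$

**Maximal Chernoff bound.** For a closed interval $I$ meeting $J$, let $d(I,v)=\min_{a\in I\cap J}d(a,v)$. For $n_0>0$,
$$
\mathbb P_\theta\big(\exists n\ge n_0:\ \bar Y_{x,n}\in I\big)\le e^{-n_0d(I,\theta(x))}.\tag{5}
$$
This is trivial if $\theta(x)\in I$. Suppose the left endpoint $a$ of $I$ exceeds $\theta(x)$, and let $\psi$ be the cumulant generating function of $Y_{x,1}$. Take $s\ge0$ with $sa\ge\psi(s)$. On the event in (5), the martingale $\exp(ns\bar Y_{x,n}-n\psi(s))$ reaches $\exp(n_0(sa-\psi(s)))$. Ville's inequality and optimization over $s$ give (5). The remaining case is symmetric.

**Last deviation.** Let $\sigma$ be the largest $n\ge 1$ such that $|\bar Y_{x,n}-\theta(x)|>n^{-1/4}$ for some $x$, with $\sigma=0$ if there is none. For $n\ge1$ we have $\mathbb P_\theta(\sigma\ge n)\le2K\sum_{i\ge n}e^{-\sqrt i/2}$. Hence all moments of $\sigma$ are finite.

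## B Proof of Theorem 1

Let $T'=\lceil T/2\rceil$ and $n_0=\lfloor\sqrt T\rfloor$. Take $T$ large enough that $(K-1)n_0\le T-T'$. Let $\ell$ be the smallest index of $z$ over the counts $0,\dots,T'-1$. For $x\ne z$, let $\tau_x\in\{0,1,\dots,\infty\}$ be the first count at which $x$ would lose to $z$ if the index of $z$ were $\ell$. The variable $\tau_x$ depends only on the observations and seeds of $x$ and $z$. It has two properties.

1. If $N(z,T)\ge T'$, then $\tau_x\le N(x,T)$. Indeed, $z$ was then played at some time with index $\ell$.
2. On $F=\{\tau_x<n_0\ \ \forall x\ne z\}$, we have $N(z,T)\ge T'$. Otherwise the index of $z$ is at least $\ell$ throughout, so no count $N(x,T)$ exceeds $\tau_x$. The counts then sum to less than $T$, which is impossible.

Define $a\in J^K$ by $a(z)=\lambda(z)$ and $a(x)=\theta^x(x)$ for $x\ne z$. Then $\tau_x$ has the same law under $a$ and under $\theta^x$. The policy is uniformly good, so Markov's inequality gives $\mathbb P_{\theta^x}(N(z,T)<T')\le T^{-1+o(1)}$. By property 1,
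$$
\mathbb E_a[\min(\tau_x,n_0)]\le\mathbb E_{\theta^x}[N(x,T)]+o(1).\tag{6}
$$
The right-hand side is $o(n_0)$, so $\mathbb P_a(F)\to1$. By property 2 and Markov's inequality, $\mathbb P_\lambda(F)\le T^{-1+o(1)}$.

Consider the experiment that draws the seeds, then $T'$ observations of $z$, then $\min(\tau_x,n_0)$ observations of each $x\ne z$. It then samples $z$ until its length is $T$. This experiment determines $F$. Since $a(z)=\lambda(z)$, inequality (4) gives
$$
\sum_{x\ne z}\mathbb E_a[\min(\tau_x,n_0)]\,d(\theta^x(x),\lambda(x))\ge(1-o(1))\ln T.
$$
Combining this with (6) proves the theorem. ∎

## C Proof of Lemma 1

**Construction.** Put
$$
H_k=2+\lfloor j_k^{1/4}\rfloor,\qquad\varepsilon_k=\frac{H_k^2}{j_k},\qquad\gamma_k=k^{-1/4}+\frac1k\sum_{i\le k}(\ln H_i)^{-1/2}.
$$
Then $H_k\to\infty$ and $\gamma_k\to0$. Since $\gamma_k\ge(\ln H_k)^{-1/2}$, we also have $\varepsilon_k=o(\gamma_k)$.

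Run $\pi$ with horizon $H$. Let $N_H(x)$ be the final counts and $Z_H$ the most played arm, with ties broken by label. For $a\in J^K$ define
$$
\alpha_k(a,x)=\sum_{i\le k}\frac{\mathbb E_a[N_{H_i}(x)]}{\ln H_i},\qquad p_k(a,z)=\sum_{i\le k}\mathbb P_a(Z_{H_i}=z).
$$
Two observation laws are at total variation distance at most the difference of their means. Runs of length $H$ under $a$ and $a'$ can therefore be coupled to differ with probability at most $H\|a-a'\|_\infty$. It follows that
$$
\max\big\{|\alpha_k(a,x)-\alpha_k(a',x)|,\ |p_k(a,z)-p_k(a',z)|\big\}\le k\varepsilon_k\,j_k\|a-a'\|_\infty.\tag{7}
$$
For a $j_k$-box $Q$ with centre $q$, let $z_k(Q)$ maximize $p_k(q,\cdot)$, and set
$$
n_k(Q,x)=(1+\gamma_k)\,k\,\frac{\alpha_k(q,x)+k\varepsilon_k}{p_k(q,z_k(Q))}.
$$
The denominator is at least $k/K$, and $\alpha_k\le kH_k$. Hence $n_k(Q,x)=O(k\ln k)$ uniformly in $Q$ and $x$.

Fix $\theta\in\Theta$. We may assume that some arm is suboptimal. Let $\Delta_{\min}$ be the smallest positive gap. For a suboptimal arm $z$, Markov's inequality gives
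$$
\mathbb P_\theta(Z_H=z)\le\frac{K\,R^\pi(H,\theta)}{\Delta_{\min}H}.\tag{8}
$$

**Proof of (a).** Let $e_i=\ln\big(2+2KR^\pi(H_i,\theta)/\Delta_{\min}\big)/\ln H_i$. Since $\pi$ is uniformly good, $e_i\to0$. Apply (4) with $F=\{Z_{H_i}=z\}$ and $\lambda=\theta$, use (8), divide by $\ln H_i$, and sum over $i\le k$. For every $a\in J^K$ and every suboptimal $z$,
$$
\sum_x\alpha_k(a,x)\,d(a(x),\theta(x))\ge p_k(a,z)-\sum_{i\le k}e_i .
$$
Let $Q$ be a box with $z_k(Q)$ suboptimal. Choose $a\in Q\cap J^K$ with $d(a(x),\theta(x))=d(Q_x,\theta(x))$ for all $x$. Since $\|a-q\|_\infty\le1/j_k$, inequality (7) yields
$$
\sum_xn_k(Q,x)\,d(Q_x,\theta(x))\ge(1+\gamma_k)\,k\Big(1-K\varepsilon_k-\frac Kk\sum_{i\le k}e_i\Big)=:D_k .
$$
By (5), independence of the arms and a union bound, $\mathbb P_\theta(W_k)\le(2j_k^2+1)^Ke^{-D_k}$. We always have $D_k=k-o(k)$, which gives the first claim.

If $r^\pi(\theta)<\infty$, then $e_i=o((\ln H_i)^{-1/2})$, so $\sum_{i\le k}e_i=o(k\gamma_k)$. For large $k$ we then have $D_k\ge k(1+\gamma_k/2)\ge k+k^{3/4}/2$. This gives the second claim.

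**Proof of (b) and (c).** By (8), $p_k(\theta,z)=o(k)$ for suboptimal $z$. Since $\sum_zp_k(\theta,z)=k$, some optimal arm has $p_k(\theta,z)\ge k/|\mathcal X^\star(\theta)|-o(k)$. By (7), both statements hold uniformly at the centres of accurate boxes. This proves (c). It also shows that, uniformly over accurate boxes,
$$
n_k(Q,x)\le\big(|\mathcal X^\star(\theta)|+o(1)\big)\big(\alpha_k(\theta,x)+3k\varepsilon_k\big).
$$
The sequence $\alpha_k(\theta,x)$ is nondecreasing in $k$. So for each $\varepsilon>0$,
$$
\bar n_k(x)\le(|\mathcal X^\star(\theta)|+\varepsilon)\,\alpha_k(\theta,x)+\varepsilon k+O(1).
$$
Finally,
$$
\frac1k\sum_x\Delta(x,\theta)\,\alpha_k(\theta,x)=\frac1k\sum_{i\le k}\frac{R^\pi(H_i,\theta)}{\ln H_i},
$$
whose upper limit is at most $r^\pi(\theta)$. Letting $\varepsilon\to0$ proves (b). ∎

## D Finite Time Analysis of CISB

### D.1 Proof of Lemma 2

We show by induction on $|U|$ that, for a given $U\subset\mathcal X$, the sum $t=\sum_{x\in U}g_x(s_x)$ determines $(s_x)_{x\in U}$. Call *track $x$* the binary positions congruent to $x-1$ modulo $K$. Let $\ell$ be the smallest binary length among the $s_x$.

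The lowest $2K\ell$ bits of $g_x(s_x)$ vanish outside track $x$. On track $x$ they spell the first $2\ell$ letters of $w(s_x)$. No carry occurs in these positions when the checkpoints are added. Now read the tracks $x\in U$ of $t$ in parallel, starting from the lowest bits. A codeword is first completed after exactly $2\ell$ letters, and any codeword completed then on track $x$ equals $w(s_x)$. This identifies one $s_x$. Subtract $g_x(s_x)$ and apply the induction hypothesis. ∎

### D.2 Proof of Theorem 2

Fix $\theta\in\Theta$, a suboptimal arm $x$, and $\varepsilon>0$.

**Runs.** Call $t$ a *decision time* if all arms rest at $t$. A resting arm has index at most 1, and any other arm has index at least 2. So a resting arm is played only at a decision time, and the arm played then is $f(t)$. The plays of $x$ thus split into *runs*. The first starts at count 0, every other one starts at a decision time with $f(t)=x$, and each ends when $x$ next rests.

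At a decision time, $t=\sum_yN(y,t)$ is a sum of checkpoints. By Lemma 2, the quantities in Algorithm 1 then satisfy $N_y=N(y,t)$ and $m(y,t)\in I(s_y)$ for all $y$.

**End of a run.** For each large $j$, some interval $I(s)\in\mathcal I_j$ contains $[\theta(x)-\frac1{2j},\theta(x)+\frac1{2j}]$. Let $g^*_j=g_x(s)$ be its checkpoint. Since $s\sim2j^3/3$, we have $g_j^*\sim(2j^3/3)^{2K+1}$. In particular $g^*_{j+1}/g^*_j\to1$, and $(g_j^*)^{-1/4}\le\frac1{2j}$ for large $j$. For such $j$, arm $x$ rests at count $g_j^*$ whenever $g_j^*>\sigma$. Hence there is a deterministic $c_\varepsilon$ such that a run started at count $n$ never goes beyond the count
$$
(1+\varepsilon)\max(n,\sigma)+c_\varepsilon.\tag{9}
$$

**Accuracy.** Consider a decision time at which $N_y\ge\sqrt k$ and $N_y>\sigma$ for all $y$. The interval $I(s_y)$ contains a point within $k^{-1/8}$ of $\theta(y)$. Its length is $O(s_y^{-1/3})=O(k^{-1/(12K+6)})$. Since $j_k=O(\ln k)$, there is a deterministic $k_0$ such that, if $k\ge k_0$, then $j_k\ge\|\theta\|_\infty$ and
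$$
I(s_y)\subset\Big[\theta(y)-\frac1{2j_k},\,\theta(y)+\frac1{2j_k}\Big]\quad\text{for all }y.
$$
In that case some $j_k$-box contains $\prod_yI(s_y)$, and every such box is accurate.

**Start of a run.** Let $t<T$ be a decision time with $f(t)=x$. Put $k=\lceil\ln(t+2)\rceil$ and $k_T=\lceil\ln(T+2)\rceil$. Choose $c_1$ such that $n_i(Q,y)\le c_1i^2$ for all $i,Q,y$. If $k<k_0$, then $N(x,t)\le e^{k_0}$. Otherwise there are three cases.

- *Estimation.* Here $N(x,t)=\min_yN_y$. By the previous paragraph, this is at most $\max(\sqrt k,\sigma)$.
- *Exploration.* If $\sigma<\sqrt k$, the box is accurate and $N(x,t)\le\bar n_{k_T}(x)$. Otherwise $N(x,t)\le c_1k^2\le c_1\sigma^4$.
- *Exploitation.* Since $x$ is suboptimal, $W_k$ occurs. Also $N(x,t)\le t\le e^k$.

Combining these bounds with (9),
$$
N(x,T)\le(1+\varepsilon)\Big(\bar n_{k_T}(x)+\sqrt{k_T}+\sum_{k\le k_T}e^k\mathbf 1\{W_k\}+e^{k_0}+\sigma+c_1\sigma^4\Big)+c_\varepsilon.
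$$
Taking expectations and summing over the suboptimal arms gives (3).

By the first part of Lemma 1(a) and the bound $\bar n_k(x)=O(k\ln k)$, the right-hand side of (3) is at most $T^{o(1)}$. So CISB is uniformly good. If $r^\pi(\theta)<\infty$, the series in (3) converges, and Lemma 1(b) gives $r^{\rm CISB}(\theta)\le(1+\varepsilon)|\mathcal X^\star(\theta)|r^\pi(\theta)$. Let $\varepsilon\to0$. ∎

## E Finite Time Analysis of RISB

In Sections E.1–E.3 we condition on all the observations $(Y_{x,n})$. The scripts and the box $Q=\prod_xQ_x$ are then fixed, and only the draws made in waits are random.

Since $\beta_0\ge k^{-1/2}$, we have $L\le\sqrt k$ and $B_i\le2\beta_ik$. Consequently
$$
LB_{i-1}\le\tfrac12\delta_iB_i,\qquad\delta_iB_i\ge\sqrt k,\qquad LB_A\le2k/j.\tag{10}
$$
Thus at most $2k/j$ plays take place outside rushes. For large $k$, listening ends before count $k^3$, and each arm is played at most $k^3+2k$ times up to and including its gate. So for large $T$ some gate is played before round $T$. Call the first arm to play its gate the *winner*. No other arm is rushing at that moment, so the winner is played in all later rounds.

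### E.1 Calls and waits

Consider one wait($i$) instruction of an arm $u$. Call a round *quiet* for it if all of the following hold:

- $u$ is in this wait;
- no arm is in a call($i$);
- at least one other arm is not in a wait with address larger than $i$.

Define two events.

- $\mathcal E_1$: for no $i$ does an arm execute a whole call($i$) while another arm stays in one and the same wait($i$).
- $\mathcal E_2$: no wait is completed with all its plays made in quiet rounds.

**Lemma 3.** $\mathbb P(\mathcal E_1^c)\le ke^{-2k}$ *and* $\mathbb P(\mathcal E_2^c)\le ke^{-\sqrt k/8}$.

*Proof.* Fix a call($i$) of an arm $y$ and a wait($i$) of an arm $u\neq y$. Consider the rounds in which both arms are in these instructions and one of them is played. For $y$ to be played, it must beat all arms other than $u$, and $u$ must draw its low value. If $y$ beats those arms and $u$ draws its high value, then $u$ is played. So in each of these rounds, given the past, $y$ is the arm played with probability at most $\delta_i$.

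A violation of $\mathcal E_1$ requires $B_i$ plays of $y$ among the first $2B_i-1$ of these rounds. Its probability is at most $(4\delta_i)^{B_i}\le e^{-2k}$. There are at most $L^2\le k$ pairs of instructions, which gives the first bound.

Now fix a wait($i$) of $u$. No other arm has a wait with this address, since the first coordinate of the address is $u$. In a quiet round, reveal first the indices of the other arms, and let $w$ be the largest. If $w>i$, then $u$ is not played and we discard the round. Otherwise the definition of a quiet round gives $-K-2-i<w\le i-1$. An arm with index $w$ is then in a hold, a pause, a gate, or a call or wait with address smaller than $i$. Such an arm is played if $u$ draws its low value, and $u$ is played otherwise.

Those instructions have at most $LB_{i-1}\le\delta_iB_i/2$ plays in total. A violation of $\mathcal E_2$ therefore requires at least $B_i$ retained rounds, with at most $\delta_iB_i/2$ low draws among the first $B_i$. The draws of $u$ in retained rounds are i.i.d. By the Chernoff bound and (10), the probability is at most $e^{-\delta_iB_i/8}\le e^{-\sqrt k/8}$. A union bound over the waits concludes the proof. ∎

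### E.2 The choice of the winner

Call an arm a *conductor* once it has left part 2 of its script.

**Lemma 4.** *On $\mathcal E_1$, the winner $z$ satisfies at least one of the following:*

*(i) $z$ maximizes $\bar Y_{x,k^3}$ over $x$;*

*(ii) $z=z(Q)$, and for every $x$ there is $n\ge n(Q,x)$ with $\bar Y_{x,n}\in Q_x$.*

*Proof.* A *slot* of a conductor is the period between two consecutive plays of its pauses. Each slot contains a tick for some arm or the conductor's own announcement. Holds, calls and rushes beat pauses. So whenever a pause is played, every arm that is not a conductor is in a wait. By induction on the waits of a cell, $\mathcal E_1$ implies the following.

> $(*)$ Suppose $u$ is in a wait of some cell, and other arms then execute whole calls to the addresses of that cell, one after another and in the order of its waits. Then $u$ completes the cell before any pause that follows these calls is played.

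A tick for $u$ contains such a sequence of calls for every cell of $u$. So if $u$ is not a conductor at the start of a slot with a tick for $u$, it completes a cell in that slot. In particular it makes a whole announcement in that slot.

When the winner plays its gate, every other conductor is at its own gate, because all earlier instructions of part 3 beat gates. If all arms are conductors at that time, (i) holds, since the gate index increases with $\bar Y_{x,k^3}$. There are three cases.

*Case 1: there are two conductors $y<y'$.* From the first to the last pause played by $y$, its index is at least $-y>-y'$. So $y'$ plays no pause in this period, and at most one slot of $y'$ overlaps the slots of $y$. Every other arm therefore receives ticks in at least $2V-1$ disjoint slots. It has only $V+M+1\le2V-1$ cells, so it becomes a conductor, and (i) holds.

*Case 2: the winner executed $2V$ cycles.* Again every arm becomes a conductor, and (i) holds.

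*Case 3: $z$ is the only conductor and its check at count $k^3$ succeeded.* Fix $u\ne z$. Call the $Q$-cells of $u$ *free*. There are $\kappa_u(Q)$ of them, all among the first $V$ cells, and each is preceded by a plain cell. Let $c_1<c_2<\cdots$ be the numbers of the other cells. Then $c_1=1$ and $c_V=V+\kappa_u(Q)$.

We claim that, at the start of the slot containing its $r$-th tick, $u$ is in a cell of number at least $c_r$. This is clear for $r=1$. Suppose it holds for some $r<V$. At the end of that slot, $u$ is in a cell of number at least $c_r+1$. If this number is smaller than $c_{r+1}$, the cell is free and has number $c_{r+1}-1$. In the next $K-1$ slots, the arms $y=u+1,\dots,u-1$ make whole announcements, in this order. These contain the calls $(u,y,Q_y)$. By $(*)$, $u$ completes the free cell before the slot of its next tick. This proves the claim.

After its $V$-th tick, $u$ has thus completed cell $V+\kappa_u(Q)$. As $u$ is not a conductor, this is not its last cell. So $\kappa_u(Q)\le M$, which means that $z(Q)\ne u$ and $\kappa_u(Q)=\rho_u(Q)$. For the same reason, the check ending this cell succeeded, and it was made at a count of at least $n(Q,u)$. This holds for every $u\ne z$. Since also $k^3\ge n(Q,z)$, we obtain (ii). ∎

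### E.3 The cost of exploration

**Lemma 5.** *Suppose that $\bar Y_{x,n}\in Q_x$ for all $x$ and all $n\ge\sqrt k$, and that $z=z(Q)$ has a strictly higher type than every other arm. On $\mathcal E_2$, the winner is $z$, and each $u\ne z$ is played at most $n(Q,u)+\sqrt k+1+2k/j$ times.*

*Proof.* All checks succeed. Consider the rounds up to the first time, if any, that an arm other than $z$ becomes a conductor. Fix $u\ne z$.

Until $z$ becomes a conductor, no diagonal address is called. Moreover, every wait of $z$ has a smaller address than the first wait $(u,u,Q_u)$ of $u$. So in this period every round that $u$ spends in its first wait is quiet, and $u$ does not complete that wait. Once $z$ is a conductor, it is never in a wait. A round is then quiet for the current wait of $u$ unless its address is being called. Thus, on $\mathcal E_2$, arm $u$ completes a wait only if its address is called while $u$ is in it.

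Announcements call only addresses $(u,y,Q_y)$ with $y\ne u$. Every cell of $u$ that is not free has a wait whose address is not of this form. That address is called only in the $V$ ticks of $z$ for $u$. During a tick the index of $z$ is positive, so $u$ cannot play a hold. Each tick therefore meets the waits of at most one cell of $u$.

It follows that $u$ gets through the waits of at most $V$ cells that are not free. In particular, it never completes the wait of cell $c_{V+1}=V+\rho_u(Q)+1\le V+M+1$. So no arm other than $z$ becomes a conductor, and $z$ is the winner. By the definition of the ranks, all rushes of $u$ have targets at most $\max(\lceil\sqrt k\rceil,n(Q,u))$. Its other plays number at most $2k/j$. ∎

### E.4 Proof of Theorem 3

Fix $\theta\in\Theta$ and a suboptimal arm $x$. By Lemma 4, the winner is suboptimal only if $\mathcal E_1$ fails, or $W_k$ occurs, or a suboptimal arm maximizes $\bar Y_{\cdot,k^3}$. The last event has probability at most $Ke^{-\Delta_{\min}^2k^3/4}$. Since $T\le e^k$, Lemma 3 gives
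$$
T\,\mathbb P_\theta(\text{the winner is suboptimal})\le e^k\,\mathbb P_\theta(W_k)+o(1).\tag{11}
$$
Every arm other than the winner is played at most $k^3+2k$ times. By Lemma 1(a), RISB is uniformly good.

Now suppose that the optimal arm is unique and $r^\pi(\theta)<\infty$. Let $G=\{\sigma<\sqrt k\}$. Then $\mathbb P_\theta(G^c)=O(k^{-4})$, because $\mathbb E_\theta[\sigma^8]<\infty$. For large $k$, on $G$ we have $|\bar Y_{y,n}-\theta(y)|\le\frac1{4j}$ for all $y$ and all $n\ge\sqrt k$. The centre of $Q_y$ is within $\frac1{2j}$ of $\bar Y_{y,\lceil\sqrt k\rceil}$, so all these averages lie in $Q_y$, and $Q$ is accurate. For large $k$, the optimal arm then has a strictly higher type than the others, and it equals $z(Q)$ by Lemma 1(c).

Lemma 5 therefore applies on $G\cap\mathcal E_2$. Together with (11), it gives
$$
\mathbb E_\theta[N(x,T)]\le\bar n_k(x)+\sqrt k+1+\frac{2k}{j_k}+(k^3+2k)\,\mathbb P_\theta(G^c\cup\mathcal E_2^c)+e^k\,\mathbb P_\theta(W_k)+o(1).
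$$
By Lemmas 1(a) and 3, the right-hand side is $\bar n_k(x)+o(k)$. Lemma 1(b) completes the proof. ∎

## F Proof of Corollary 1

By Theorems 2 and 3 and the Graves–Lai bound, it suffices to find one uniformly good algorithm $\pi$ with $r^\pi(\theta)\le C(\theta)$ at all regular $\theta$. It may know $T$. Results of this type are known [6, 16]. We include a proof along those lines that fits our hypotheses.

**The algorithm.** Let $k=\lceil\ln T\rceil$ and $\xi=k^{-1/8}$. A *fit* to a vector of averages is a point of $\Theta$ whose supremum distance to that vector is within $1/k$ of the infimum. We take it from a fixed countable dense subset of $\Theta$, so that all choices are measurable.

1. Play each arm $\lceil\sqrt k\rceil$ times. Let $\hat\theta$ be a fit, $\hat z$ an optimal arm of $\hat\theta$, and $I_x=[\hat\theta(x)-4\xi,\hat\theta(x)+4\xi]$.
2. Call $\eta\in[0,k]^K$ *admissible* if $\sum_x\eta(x)d(I_x,\lambda(x))\ge1$ for all $\lambda\in\mathrm{Alt}(\hat z)$. Choose an admissible $\hat\eta$ minimizing $\sum_x\eta(x)\Delta(x,\hat\theta)$ to within $1/k$. Draw $\lceil k\hat\eta(x)+\sqrt k\rceil$ fresh observations from each arm $x$. If every fresh average lies in its interval $I_x$, play $\hat z$ until the end.
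3. If there is no admissible vector, or if the test fails, draw $k^3$ fresh observations from each arm. Play an optimal arm of their fit until the end.

**It is uniformly good.** If $\hat z$ is suboptimal, then $\theta\in\mathrm{Alt}(\hat z)$, and by (5) the test succeeds with probability at most $e^{-k}$. By continuity of $\mu$, the optimal arms of all parameters close to $\theta$ lie in $\mathcal X^\star(\theta)$. So step 3 errs with probability $O(e^{-k})$. Wrong commitments thus contribute $O(1)$ to the regret, and the total regret is $O(k^3)$.

**A nearly optimal vector is admissible.** Let $\theta$ be regular with optimal arm $z$. Let $\eta$ be feasible in (1) and let $\varepsilon>0$. Put $\eta'(x)=(1+\varepsilon)\eta(x)+\varepsilon$ for $x\ne z$. We claim that, for some integer $p$,
$$
\sum_{x\ne z}\eta'(x)\,d(a(x),\lambda(x))+p\,d(a(z),\lambda(z))\ge1\tag{12}
$$
for all $\lambda\in\mathrm{Alt}(z)$ and all $a\in J^K$ with $\|a-\theta\|_\infty\le1/p$.

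Suppose not, and take a counterexample $(a^p,\lambda^p)$ for each $p$. Since $d(u,v)\ge(u-v)^2/2$, the sequence $\lambda^p$ is bounded, and any limit point $\lambda$ satisfies $\lambda(z)=\theta(z)$. By lower semicontinuity of $d$,
$$
\sum_{x\ne z}\eta'(x)\,d(\theta(x),\lambda(x))\le1.
$$
By regularity, $\lambda$ is a limit of points of $\Lambda(\theta)$, and at those points this sum is at least $1+\varepsilon$. The sum is a continuous function of $\lambda$ with values in $[0,\infty]$, so we have a contradiction. This proves (12). Set $\eta'(z)=p$.

**Regret.** Except with probability $O(e^{-k^{1/4}/2})$, all averages computed in steps 1 and 2 are within $\xi$ of their means. On that event $\|\hat\theta-\theta\|_\infty\le3\xi$. For large $k$ it follows that $\hat z=z$, that $\eta'$ is admissible by (12), and that the test succeeds. Also $\Delta(x,\hat\theta)/\Delta(x,\theta)\to1$ for each $x\ne z$, uniformly on that event. Hence
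$$
R^\pi(T,\theta)\le k\sum_{x\ne z}\eta'(x)\Delta(x,\theta)+o(k).
$$
Letting $\varepsilon\to0$ and taking the infimum over $\eta$ gives $r^\pi(\theta)\le C(\theta)$. ∎
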